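# An Additive Iteration Bound for Bound-Constrained Quadratic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze a path-following method for minimizing a strictly convex quadratic over a bounded box in $\mathbb R^n$. Assume that all but $r$ eigenvalues of the Hessian lie in an interval $[\alpha,\kappa\alpha]$ and that the exceptional eigenpairs are available. The method then reaches relative accuracy $\varepsilon$ in $O((\sqrt\kappa+\sqrt r)\log(1/\varepsilon))$ iterations, up to factors polylogarithmic in $n$ and in the condition number of the Hessian. An iteration uses a fixed number of matrix products and factorizations, in exact arithmetic. The exceptional eigenvalues may lie at both ends of the spectrum, and the solution may be degenerate. Up to the same factors, this bound contains the square-root bounds in terms of dimension, condition number, and rank. It is polynomially smaller than all three when the eigenvalues follow a power law.

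## 1 Introduction

We study the number of iterations needed to solve

$$\min\{q(x):x\in\Omega\},\qquad q(x)=\tfrac12\langle x,Ax\rangle-\langle b,x\rangle, \tag{1.1}$$

where $A$ is symmetric and positive definite, and

$$\Omega=\{x\in\mathbb R^n:l\le x\le u\}$$

has finite bounds with $l\ne u$. We denote the solution by $x^*$ and measure errors relative to

$$\omega=\|u-l\|+\|\nabla q(l)\|/\|A\|.$$

The Newton method of Lin and Moré [10] divides the work into two tasks. Projected steps search for the optimal face, and a preconditioned conjugate gradient method minimizes on each face. The second task is governed by the distribution of the eigenvalues, since a few outlying eigenvalues cost only a few extra steps [1]. The theory for the first task is asymptotic, and the preconditioner plays no part in it. For the related primal-dual active set methods, the number of faces visited can grow rapidly under mesh refinement [15]. We ask whether the distribution of the eigenvalues controls the cost of the whole problem, including the search for the face.

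Our main result shows that it does. Let $M$ be a symmetric positive definite preconditioner such that $M-I$ has rank $r$. Assume that the eigenvalues of $M$ lie in $[1/\chi,\chi]$, and that the ratio of the extreme eigenvalues of $M^{-1}A$ is at most $\kappa$. We compute $x\in\Omega$ with $\|x-x^*\|\le\varepsilon\omega$ in

$$O\Big((\sqrt\kappa+\sqrt r)\,L^9\,\big(L+\log(1/\varepsilon)\big)\Big),\qquad L=\log(4n\kappa\chi), \tag{1.2}$$

iterations. The method is deterministic. An iteration either applies $M-A$ and solves a system with the fixed matrix $M+A$, or performs a fixed number of matrix products and factorizations of total cost $O(nr^2)$. We work in exact real arithmetic and allow $O(n)$ evaluations of the normal density and distribution function per iteration.

A suitable $M$ can be formed from the eigenvectors of $A$. Let $k(A)$ be the least integer $k\ge1$ such that some interval $[\alpha,k^2\alpha]$ contains all but at most $k^2$ eigenvalues of $A$. Then (1.2) is of order $k(A)$, apart from logarithmic factors. For example, $k(A)=O(n^{1/4})$ for every matrix that is spectrally equivalent to the five-point Laplacian on a square grid.

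Three general bounds precede this work. Interior-point methods need order $\sqrt n$ iterations [12]. Accelerated gradient and splitting methods need order $\sqrt{\operatorname{cond}(A)}$ iterations [13, 8]. Lee and Sidford [9] obtained order $\sqrt r$ iterations for linear programs with bounds and $r$ equality constraints; see also [3]. For symmetric M-matrices with nonnegativity constraints, Vladu [16] obtained order $n^{1/3}$ iterations. Chen, Peng, and Wang [5] gave a nearly linear time algorithm for graph Laplacians with these constraints. We assume no sign pattern in $A$.

The natural way to combine the general bounds is to take $\sqrt\kappa$ outer steps, each requiring a projection in the metric of $M$. Even if each projection takes only $\sqrt r$ iterations, the total is $\sqrt{\kappa r}$. For a power-law spectrum this product gives no improvement over the first two bounds, whatever the choice of $r$. The point of (1.2) is that the two costs can be added.

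The ingredients of our method have precedents. The outer iteration is the Peaceman–Rachford method [11, 8]. Becker, Fadili, and Ochs [2] reduce projections in a low-rank metric to equations in $r$ unknowns. Chen and Mangasarian [4] and Gabriel and Moré [7] smooth the projection by convolution. Our smoothing widths come from a covariance equation of the type used in Gaussian variational approximation [14], and they play the role of the weights of Lee and Sidford. Our contribution is to show that the smoothed projection can be updated at a cost governed by the loss of distance in the associated reflection, and that these losses telescope along the outer iteration.

Section 2 describes scaled projections, and Section 3 establishes the basic inequality for their smoothed versions. Section 4 analyzes the minor iterates that update a smoothed projection. Section 5 proves (1.2). Section 6 derives the spectral bounds and shows that they cannot be improved for any spectrum without improving the classical bounds on a full class of problems.

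These are bounds on iterations. We do not claim to improve the best bounds on arithmetic operations, such as those in [5, 6]. We have not optimized the power of $L$ or tested the method numerically.

## 2 Scaled Projections

Let $M$, $r$, $\chi$, and $\kappa$ be as in Section 1. A positive diagonal matrix may replace $I$, since a diagonal change of variables maps boxes to boxes. We multiply $q$ by a positive constant so that the eigenvalues of $M^{-1}A$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$, and we set

$$T=2(\sqrt\kappa+\sqrt r),\qquad \theta=1-\frac1T,\qquad \delta=\frac1{\chi T}.$$

We write $\|v\|_M^2=\langle v,Mv\rangle$, and use $c$ and $C$ for positive absolute constants whose values may change between occurrences. The symbol $\Delta$ denotes a primed quantity minus the corresponding unprimed quantity.

Let $P$ be the Euclidean projection onto $\Omega$. A vector $x$ is the projection of $w$ in the $M$-norm if and only if $x=P(x+s)$, where

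$$w=x+M^{-1}s. \tag{2.1}$$

Given any $x,s,w$ that satisfy (2.1), we define the *reflection* $a=x-M^{-1}s=2x-w$. Any two such triples satisfy

$$\|\Delta w\|_M^2=\|\Delta x\|_M^2+\|\Delta s\|_{M^{-1}}^2+2\langle\Delta x,\Delta s\rangle, \tag{2.2}$$

$$\|\Delta w\|_M^2-\|\Delta a\|_M^2=4\langle\Delta x,\Delta s\rangle. \tag{2.3}$$

The objective function enters through the mapping

$$R(a)=(M+A)^{-1}\big((M-A)a+2b\big)=a-2(M+A)^{-1}\nabla q(a).$$

Its linear part is self-adjoint in the $M$-inner product, with eigenvalues of magnitude at most $(\sqrt\kappa-1)/(\sqrt\kappa+1)\le1-2/T$. Hence,

$$\|R(a')-R(a)\|_M\le\theta^2\|a'-a\|_M. \tag{2.4}$$

If $w^*$ and $a^*$ correspond to $x^*$ and $s^*=-\nabla q(x^*)$, then $R(a^*)=w^*$.

The Peaceman–Rachford method replaces $w$ by $R(a)$. If $r=0$, the projection is explicit, and the reflection is nonexpansive by (2.3). The bound (1.2) then follows from (2.4). We assume from now on that $r\ge1$, so that $T\ge4$.

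Let the columns of $V=(V_+,V_-)\in\mathbb R^{n\times r}$ be orthonormal eigenvectors of $M$, with eigenvalues $m_j>1$ for $V_+$ and $m_j<1$ for $V_-$. Either block may be empty. Vectors and matrices of order $r$ are partitioned accordingly. Define $\Gamma=\operatorname{diag}(\Gamma_+,\Gamma_-)$ by

$$\Gamma_+=\operatorname{diag}\Big(\frac1{m_j-1}\Big),\qquad \Gamma_-=\operatorname{diag}\Big(\frac{m_j}{1-m_j}\Big).$$

Note that $\Gamma\succeq\chi^{-1}I\succeq\delta I$. Taking components along the eigenvectors of $M$ shows that (2.1) holds if and only if $x+s=w+Vy$ for some $y\in\mathbb R^r$ with

$$G\equiv\begin{pmatrix}\Gamma_+y_++V_+^T(x-w)\\ \Gamma_-y_-+V_-^Ts\end{pmatrix}=0. \tag{2.5}$$

Suppose that $x$ is a function of $z=x+s=w+Vy$ with a diagonal Jacobian $J$, where $0\preceq J\preceq I$. Since $V_+^TV_-=0$, the Jacobian of $G$ with respect to $y$ is $H(J)+K(J)$, where

$$H(J)=\Gamma+\begin{pmatrix}V_+^TJV_+&0\\0&V_-^T(I-J)V_-\end{pmatrix},\qquad K(J)=\begin{pmatrix}0&V_+^TJV_-\\-V_-^TJV_+&0\end{pmatrix}.$$

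The matrix $K(J)$ is skew-symmetric, and $\Gamma\preceq H(J)\preceq\Gamma+I$.

## 3 Smoothed Projections

Let $P_i$ be the projection onto $[l_i,u_i]$, and let $\xi$ be a standard normal variable. For scalars $z$ and $\sigma>0$, define

$$p_i(z,\sigma)=\mathbb E\,P_i(z+\sigma\xi),\qquad J_i(z,\sigma)=\partial_zp_i(z,\sigma)=\operatorname{Prob}\{l_i<z+\sigma\xi<u_i\}.$$

Both functions have closed forms in terms of the normal density and distribution function. The function $p_i$ takes values in $[l_i,u_i]$ and has Lipschitz constant one in each argument. We set

$$\nu_i=\min\{J_i,1-J_i\}+\delta.$$

**Lemma 3.1** *There is a radius $\rho=c/L\le\frac14$ such that the following statements hold.*

(a) *If $\mathbf 1$ is the indicator of an event of probability $\pi$, and $\phi$ is a normal variable on the same space, then $\mathbb E[\mathbf 1\phi^2]\le CL(\pi+\delta)\,\mathbb E\phi^2$.*

(b) *$|\partial_zJ_i|+|\partial_\sigma J_i|\le CL\nu_i/\sigma$ and $|\partial_\sigma p_i|\le CL\nu_i$.*

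(c) *If $|z'-z|\le\rho\sigma$ and $|\sigma'-\sigma|\le\rho\sigma$, then each of $J_i+\delta$, $1-J_i+\delta$, and $\nu_i$ changes by at most a factor of two between $(z,\sigma)$ and $(z',\sigma')$.*

**Proof.** For (a), assume that $\mathbb E\phi^2=1$. Since $\log(1/\delta)\le CL$, the event $\phi^2>CL$ contributes at most $\delta$ to $\mathbb E\phi^2$ if $C$ is large enough. Its complement contributes at most $CL\pi$ to $\mathbb E[\mathbf 1\phi^2]$.

Now let $\pi$ be $J_i$ or $1-J_i$, with the corresponding indicator. Differentiation of the normal density gives $\sigma\partial_z\pi=\mathbb E[\mathbf 1\xi]$ and $\sigma\partial_\sigma\pi=\mathbb E[\mathbf 1(\xi^2-1)]$. Moreover, $\partial_\sigma p_i=\sigma\partial_zJ_i$. Applying (a) to both choices of $\pi$ proves (b). Integrating the resulting bound on the gradient of $\log(\pi+\delta)$ proves (c). ■

A *state* is a pair $(y,\Sigma)$, where $y\in\mathbb R^r$ and $\Sigma=\operatorname{diag}(\Sigma_+,\Sigma_-)$ is symmetric and positive definite. Given $w$, a state determines

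$$z=w+Vy,\qquad \sigma_i^2=(V\Sigma V^T)_{ii},\qquad x_i=p_i(z_i,\sigma_i),\qquad s=z-x,$$

and $J=\operatorname{diag}(J_i(z_i,\sigma_i))$. If row $i$ of $V$ vanishes, then $\sigma_i=0$, and we set $x_i=P_i(z_i)$ and $J_i=0$. Such indices do not affect $G$, $H$, or $K$. In all cases $x\in\Omega$.

For $\mu>0$, we call a state a *center* for $(w,\mu)$ if

$$G=0,\qquad \Sigma=\mu^2H(J)^{-1}. \tag{3.1}$$

Thus, a center satisfies (2.1), and each bound is smoothed by the largest change in $z_i$ that a step of $H$-norm $\mu$ in $y$ can produce.

The exact projection is monotone in the sense that $\langle\Delta x,\Delta s\rangle\ge0$. The following result shows that centers retain this property, although the widths $\sigma_i$ depend on $w$. It also shows that the same inner product controls the change in $\Sigma$.

**Theorem 3.2** *Consider centers for $(w,\mu)$ and $(w',\mu')$, and let $d_1^2,\dots,d_r^2$ be the eigenvalues of $\Sigma^{-1}\Sigma'$, with $d_j>0$. Then*

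$$D\equiv\langle\Delta x,\Delta s\rangle+r(\Delta\mu)^2\ \ge\ \sum_{j=1}^r\frac{(\mu d_j-\mu')^2}{d_j}. \tag{3.2}$$

*Moreover, every center satisfies*

$$\langle x-x^*,s-s^*\rangle+r\mu^2\ge0. \tag{3.3}$$

**Proof.** By simultaneous diagonalization there are block diagonal matrices $U$ and $U'=U\operatorname{diag}(d_j)$ with $UU^T=\Sigma$ and $U'U'^T=\Sigma'$. Let $\xi$ be a standard normal vector in $\mathbb R^r$, and define

$$Z=z+VU\xi,\qquad X=P(Z),\qquad S=Z-X.$$

Define $Z',X',S'$ with the same $\xi$. Since $P_i(t)$ and $t-P_i(t)$ are nondecreasing, $\langle\Delta X,\Delta S\rangle\ge0$.

We have $\mathbb EX=x$, and integration by parts gives $\mathbb E[X\xi^T]=JVU$. Hence,

$$\Delta X=\Delta x+\Phi\xi+\mathcal R,\qquad \Delta S=\Delta s+\Psi\xi-\mathcal R,$$

where $\Phi=\Delta(JVU)$, $\Psi=\Delta((I-J)VU)$, and $\mathcal R$ is orthogonal to all affine functions of $\xi$. Taking expectations, and using the trace inner product for matrices, we obtain

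$$0\le\langle\Delta x,\Delta s\rangle+\langle\Phi,\Psi\rangle.$$

Partition the columns of $\Phi$ and $\Psi$ into the two blocks. Since $\Phi+\Psi=V\Delta U$,

$$\langle\Phi_+,\Psi_+\rangle\le\langle V_+^T\Phi_+,\Delta U_+\rangle,\qquad \langle\Phi_-,\Psi_-\rangle\le\langle V_-^T\Psi_-,\Delta U_-\rangle.$$

The right sides add up to $\langle\Delta(HU)-\Gamma\Delta U,\Delta U\rangle$. Since $\Gamma$ is positive definite, and $HU=\mu^2U^{-T}$ by (3.1),

$$\langle\Phi,\Psi\rangle\le\sum_j\Big[\mu'^2\Big(1-\frac1{d_j}\Big)-\mu^2(d_j-1)\Big]=r(\Delta\mu)^2-\sum_j\frac{(\mu d_j-\mu')^2}{d_j}.$$

This proves (3.2). For (3.3), repeat the argument with $Z'=x^*+s^*$ and $U'=0$. In this case $\langle\Phi,\Psi\rangle\le\langle HU,U\rangle=r\mu^2$. ■

We call $D$ the *dissipation* between the two centers.

**Theorem 3.3** *There is a unique center for each $w\in\mathbb R^n$ and $\mu>0$.*

**Proof.** For fixed $\Sigma$, we have $\langle\Delta G,\Delta y\rangle=\langle\Delta y,H(\bar J)\Delta y\rangle$, where $\bar J$ contains the secant slopes of the functions $p_i$. Thus $G$ is strongly monotone in $y$, and it has a unique zero that depends continuously on $\Sigma$. Evaluate $J$ at this zero. The mapping $\Sigma\mapsto\mu^2H(J)^{-1}$ is continuous and maps the block diagonal matrices with $\mu^2(\Gamma+I)^{-1}\preceq\Sigma\preceq\mu^2\Gamma^{-1}$ into themselves. Brouwer's theorem yields a center.

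Two centers for the same $(w,\mu)$ satisfy $\Delta s=-M\Delta x$, so that $D=-\|\Delta x\|_M^2$. Inequality (3.2) now shows that $\Delta x=\Delta s=0$ and that every $d_j=1$. ■

## 4 Minor Iterates

In this section we show that the cost of moving between centers is governed by the dissipation. We use a Newton step as a predictor and a damped fixed-point iteration as a corrector.

We begin with the corrector. Fix $(w,\mu)$ and a state $(\hat y,\hat\Sigma)$ with matrix $\hat J$, and factor $\hat\Sigma=UU^T$ with $U$ block diagonal. We represent other states in the form

$$(\hat y+U\zeta,\ UB^2U^T),$$

where $B$ is block diagonal, symmetric, and positive definite. Set $Y=(\zeta,B)$, with $\|Y\|^2=\|\zeta\|^2+\|B\|_F^2$. The given state corresponds to $Y_0=(0,I)$. Define

$$F(Y)=\Big(\mu^{-2}U^TG,\ \ \operatorname{sym}\big(\mu^{-2}U^TH(J)UB\big)-B^{-1}\Big),$$

where $G$ and $J$ are evaluated at the state $Y$, and $\operatorname{sym}$ denotes the symmetric part.

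The second component of $F$ is $\operatorname{sym}(QB)$, where $Q=\mu^{-2}U^TH(J)U-B^{-2}$. A computation in an eigenbasis of $B$ shows that

$$\|\operatorname{sym}(QB)\|_F\ge\lambda_{\min}(B)\|Q\|_F. \tag{4.1}$$

Hence, the only zero of $F$ is the point $Y^*$ that represents the center.

We call $\|Y^*-Y_0\|$ the *distance* from the state $(\hat y,\hat\Sigma)$ to the center, and $\|F(Y_0)\|$ the *residual* of the state. Neither depends on the choice of $U$. We also need the skew-symmetric operator

$$\hat KY=\big(\mu^{-2}U^TK(\hat J)U\zeta,\ 0\big).$$

**Lemma 4.1** *Assume that the distance is at most $\rho/2$, or that the residual is at most $\frac12$. Then $\|\hat K\|\le4\chi$. Moreover, on the ball $\|Y-Y_0\|\le\rho$, the mapping $F-\hat K$ has Lipschitz constant $CL$ and is strongly monotone with modulus $c/L$.*

**Proof.** On this ball $|z_i-\hat z_i|\le\rho\hat\sigma_i$ and $|\sigma_i-\hat\sigma_i|\le\rho\hat\sigma_i$. Lemma 3.1(c) and $\Gamma\succeq\delta I$ show that $H(J)$ and $H(\hat J)$ agree within a factor of two. Either assumption therefore implies that

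$$\tfrac14\mu^2I\preceq U^TH(\hat J)U\preceq4\mu^2I. \tag{4.2}$$

In particular, $\|U\|^2\le4\chi\mu^2$, which gives the bound on $\hat K$.

Identify $Y$ with the random vector $\zeta+B\xi$, whose mean square is $\|Y\|^2$. For directions $Y_1$ and $Y_2$, set

$$\phi_k=V_+U_+(Y_k)_+,\qquad \psi_k=V_-U_-(Y_k)_-,\qquad k=1,2.$$

Let $Z=\hat z+VUY$. Integration by parts shows that, up to a term that does not depend on $Y$,

$$\mu^2\langle F(Y),Y_1\rangle=\mathbb E\big[\langle\Gamma UY,UY_1\rangle+\langle P(Z),\phi_1\rangle+\langle Z-P(Z),\psi_1\rangle\big]-\mu^2\operatorname{tr}(B^{-1}B_1).$$

We differentiate this expression. The vectors $\phi_k$ are orthogonal to the vectors $\psi_k$, and are independent of them. Thus,

$$\begin{aligned}\mu^2\langle(F'(Y)-\hat K)Y_2,Y_1\rangle={}&\mathbb E\langle\Gamma UY_2,UY_1\rangle+\sum_i\mathbb E\big[\mathbf 1\phi_1\phi_2+(1-\mathbf 1)\psi_1\psi_2\big]\\&+\sum_i\mathbb E\big[(\mathbf 1-\hat J)(\phi_1\psi_2-\phi_2\psi_1)\big]+\mu^2\operatorname{tr}(B^{-1}B_2B^{-1}B_1).\end{aligned} \tag{4.3}$$

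Here the index $i$ is suppressed inside the sums, and $\mathbf 1$ is the indicator of $l_i<Z_i<u_i$.

By (4.2),

$$\sum_i\big[(\hat J+\delta)\,\mathbb E\phi_k^2+(1-\hat J+\delta)\,\mathbb E\psi_k^2\big]\le4\mu^2\|Y_k\|^2. \tag{4.4}$$

Lemma 3.1 and the Cauchy–Schwarz inequality now bound the first sum in (4.3) by $CL\mu^2\|Y_1\|\|Y_2\|$. For the second sum, use $|\mathbf 1-\hat J|=(1-\hat J)\mathbf 1+\hat J(1-\mathbf 1)$ and Lemma 3.1 to obtain

$$\big|\mathbb E[(\mathbf 1-\hat J)\phi\psi]\big|\le CL(\hat J+\delta)(1-\hat J+\delta)\big(\mathbb E\phi^2\,\mathbb E\psi^2\big)^{1/2}.$$

The product $(\hat J+\delta)(1-\hat J+\delta)$ is at most one, and hence at most its square root. Thus (4.4) gives the same bound for the second sum. The other two terms are at most $C\mu^2\|Y_1\|\|Y_2\|$. This proves the Lipschitz estimate.

Now let $Y_2=Y_1$. The second sum vanishes, and the trace term is at least $\frac12\mu^2\|B_1\|_F^2$. Let $W\ge0$ be the total of the first two terms. Lemma 3.1(a) gives

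$$J(\mathbb E\phi_1)^2\le2\,\mathbb E[\mathbf 1\phi_1^2]+CL(J+\delta)\operatorname{Var}\phi_1,$$

and a similar inequality holds for $1-J$ and $\psi_1$. Summing, and applying (4.4) to the direction $(0,B_1)$, we find that

$$\tfrac18\mu^2\|\zeta_1\|^2\le\langle U\zeta_1,H(J)U\zeta_1\rangle\le2W+CL\mu^2\|B_1\|_F^2.$$

Hence, (4.3) is at least $(c/L)\mu^2\|Y_1\|^2$. ■

We say that a state is *accepted* if its residual is at most

$$\tau=\frac{c_1}{L^3\chi T^2},$$

where $c_1$ is a sufficiently small absolute constant. The *corrector* starts from $Y_0$ and takes $\lceil CL^5\rceil$ steps of the form

$$Y\leftarrow Y-\gamma(I+\gamma\hat K)^{-1}F(Y),\qquad \gamma=c/L^3. \tag{4.5}$$

It fails if some $B$ is not positive definite, or if the final state is not accepted.

**Theorem 4.2** *The corrector succeeds if the initial distance is at most $\rho/2$. An accepted state has distance at most $CL\tau$. If tildes mark the quantities of an accepted state, and $z,x,J$ belong to the center, then*

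$$\|\tilde z-z\|+\|\tilde x-x\|\le CL\tau\sqrt{\chi r}\,\mu,\qquad \|\tilde J-J\|\le CL^2\tau,\qquad \|\tilde x-x\|_M\le\frac\mu{4T}. \tag{4.6}$$

**Proof.** The step (4.5) is the composition of $I-\gamma(F-\hat K)$ with the nonexpansive mapping $(I+\gamma\hat K)^{-1}$. By Lemma 4.1, it multiplies $\|Y-Y^*\|$ by at most $1-c/L^4$, and so the iterates remain in the ball. Since $\|F(Y)\|\le(CL+4\chi)\|Y-Y^*\|$ and $\log(L\chi/\tau)\le CL$, the final iterate has $\|F(Y)\|\le\tau/3$. The residual of the final state can be computed with the factor $UB$. It is the norm of $(\mu^{-2}BU^TG,\ BQB)$, and by (4.1) it is at most $3\|F(Y)\|$.

For an accepted state, strong monotonicity gives $\langle F(Y),Y-Y_0\rangle>0$ on the boundary of the ball. Hence, the ball contains a zero of $F$, and $\|Y^*-Y_0\|\le CL\tau$. It follows that $|\tilde z_i-z_i|$ and $|\tilde\sigma_i-\sigma_i|$ are at most $CL\tau\tilde\sigma_i$. Since $\|\tilde\sigma\|^2=\operatorname{tr}\tilde\Sigma\le4\chi r\mu^2$, the first estimate in (4.6) holds. The second follows from Lemma 3.1(b), and the third follows from the first and the choice of $\tau$. ■

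The *predictor* starts from an accepted state for $(w,\mu)$ and produces a state for $(w',\mu')$. It keeps $\tilde\Sigma$, and it computes $\hat y$ by solving (2.5) for $w'$, with $x$ replaced by the linear model

$$\tilde x+\tilde J(w'+V\hat y-\tilde z)$$

and with $s=w'+V\hat y-x$. This is a linear system with matrix $H(\tilde J)+K(\tilde J)$. We measure the difficulty of the step by

$$\Theta=D+r(\Delta\mu)^2+\frac1T\|\Delta w\|_M^2,$$

where $D$ is the dissipation between the two exact centers.

**Theorem 4.3** *There is an absolute constant $c_2>0$ such that, if $\Theta\le\eta^2\mu^2$ with $\eta=c_2/L^2$, then the predicted state has distance at most $\rho/2$ from the center for $(w',\mu')$.*

**Proof.** Unmarked and primed quantities refer to the two exact centers. We first collect some consequences of the assumption. Inequality (3.2) implies that

$$\sum_j(d_j-1)^2\le C\eta^2. \tag{4.7}$$

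Hence, $H$ and $H'$ agree within a constant factor. With $U$ and $U'$ as in Theorem 3.2, $|\Delta\sigma_i|$ is at most the norm of row $i$ of $V\Delta U$. Therefore, with $\nu_i'=\nu_i(z_i',\sigma_i')$,

$$|\Delta\sigma_i|\le C\eta\sigma_i,\qquad \sum_i\nu_i'(\Delta\sigma_i)^2\le\operatorname{tr}(\Delta U^TH'\Delta U)\le C\eta^2\mu^2. \tag{4.8}$$

Moreover, (2.2) and $D\ge0$ give $\|\Delta z\|^2\le2\chi\big(\|\Delta w\|_M^2+2r(\Delta\mu)^2\big)$, so that

$$\delta\|\Delta z\|^2\le4\eta^2\mu^2. \tag{4.9}$$

The main step is to show that the linearization error $e=\Delta x-J\Delta z$ satisfies

$$\|V^Te\|_{H^{-1}}\le C(L\eta+L^3\eta^2)\mu. \tag{4.10}$$

Only indices with $\sigma_i>0$ contribute. Fix such an index, suppress it, and write $e=e_z+e_\sigma$, where

$$e_z=p(z',\sigma)-p(z,\sigma)-J\Delta z,\qquad e_\sigma=p(z',\sigma')-p(z',\sigma).$$

Define

$$h=|\Delta z|\,\Big|\int_z^{z'}\nu(t,\sigma)\,dt\Big|.$$

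Parts (b) and (c) of Lemma 3.1 show that

$$|e_z|\le\frac{CLh}\sigma,\qquad |e_\sigma|\le CL\nu'|\Delta\sigma|,\qquad h\ge\tfrac12\nu'|\Delta z|\min\{|\Delta z|,\rho\sigma/2\}. \tag{4.11}$$

We bound $h$ in terms of the dissipation. Let $\alpha=\int_z^{z'}J(t,\sigma)\,dt$ and $\beta=\Delta z-\alpha$. These numbers have the same sign, and thus

$$h\le|\Delta z|\min\{|\alpha|,|\beta|\}+\delta(\Delta z)^2\le2\alpha\beta+\delta(\Delta z)^2.$$

Since $\Delta x=\alpha+e_\sigma$ and $\Delta s=\beta-e_\sigma$,

$$\alpha\beta\le\Delta x\,\Delta s+|e_\sigma||\Delta z|+e_\sigma^2.$$

We also have

$$|e_\sigma||\Delta z|\le\tfrac14h+CL^2\nu'(\Delta\sigma)^2.$$

Indeed, if $|\Delta z|\ge\rho\sigma/2$, this follows from (4.11) and $|\Delta\sigma|\le C\eta\sigma$ when $c_2$ is small. Otherwise it follows from (4.11) and the arithmetic-geometric mean inequality. The last three displays yield

$$h\le4\Delta x\,\Delta s+CL^2\nu'(\Delta\sigma)^2+2\delta(\Delta z)^2.$$

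The indices with $\sigma_i=0$ satisfy $\Delta x_i\Delta s_i\ge0$. Summing over the other indices, and using (4.8), (4.9), and $\langle\Delta x,\Delta s\rangle\le D$, we obtain

$$\sum_ih_i\le CL^2\eta^2\mu^2.$$

By (3.1), row $i$ of $V$ has $H^{-1}$-norm $\sigma_i/\mu$. Hence,

$$\|V^Te_z\|_{H^{-1}}\le\sum_i\frac{\sigma_i}\mu|e_{z,i}|\le\frac{CL}\mu\sum_ih_i\le CL^3\eta^2\mu.$$

Since $V_\pm^T\operatorname{diag}(\nu_i')V_\pm\preceq H'_\pm$, we also have

$$\|V^Te_\sigma\|_{H'^{-1}}^2\le2\sum_i\frac{e_{\sigma,i}^2}{\nu_i'}\le CL^2\eta^2\mu^2.$$

These two estimates prove (4.10).

The predictor uses the accepted state, so its linearization error is $\tilde e=x'-\tilde x-\tilde J(z'-\tilde z)$. By (4.6) and (4.9),

$$\|V^T(\tilde e-e)\|_{H^{-1}}\le\sqrt\chi\,\|\tilde e-e\|\le CL^2\chi T\tau\mu\le\frac{Cc_1}L\mu.$$

Subtracting the equations for $\hat y$ and $y'$ gives

$$\big(H(\tilde J)+K(\tilde J)\big)(\hat y-y')=\begin{pmatrix}V_+^T\tilde e\\-V_-^T\tilde e\end{pmatrix}.$$

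Since $K(\tilde J)$ is skew-symmetric, $\|\hat y-y'\|_{H(\tilde J)}\le\|V^T\tilde e\|_{H(\tilde J)^{-1}}$. The matrices $H$, $H(\tilde J)$, and $\mu^2\tilde\Sigma^{-1}$ agree within constant factors. Thus the $\zeta$-component of the distance is at most $C(c_1+c_2)/L$. The $B$-component is at most $C(\eta+L\tau)$, by (4.7) and Theorem 4.2. The distance is therefore at most $\rho/2$ if $c_1$ and $c_2$ are small enough. ■

Theorem 4.3 does not require that $|\Delta z_i|$ be small relative to $\sigma_i$. Any number of variables may cross their bounds in one step, provided that $\Theta$ is small. Steps with a larger $\Theta$ are subdivided.

> For $N=1,2,4,\dots$
>
> - Divide the segment from $(w,\mu)$ to $(w',\mu')$ into $N$ equal parts.
> - Starting from the given accepted state, apply the predictor and the corrector to each part in turn.
> - If a corrector fails, go to the next $N$. Otherwise return the final state.

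Algorithm 4.1: Computation of the minor iterates.

**Theorem 4.4** *If $\mu/2\le\mu'\le\mu$, then Algorithm 4.1 returns an accepted state for $(w',\mu')$ after $O(L^9(1+\Theta/\mu^2))$ predictor and corrector steps.*

**Proof.** Let $D_j$ be the dissipation on part $j$, and let $\Delta a_j$ be the change in the reflection of the exact center on this part. Since $\sum_j\|\Delta a_j\|_M^2\ge\|\Delta a\|_M^2/N$, identity (2.3) gives

$$\sum_{j=1}^ND_j=\frac14\Big(\frac{\|\Delta w\|_M^2}N-\sum_j\|\Delta a_j\|_M^2\Big)+\frac{r(\Delta\mu)^2}N\le\frac DN.$$

Each $D_j$ is nonnegative, so each part has difficulty at most $\Theta/N$. Theorems 4.2 and 4.3 show that the attempt succeeds once $N\ge4\Theta/(\eta\mu)^2$. Thus $O(1+L^4\Theta/\mu^2)$ parts are processed in all attempts, and each part takes $O(L^5)$ steps. ■

## 5 Convergence Results

The major iteration is a Peaceman–Rachford step with the smoothed projection. The smoothing parameter is reduced by the factor $\theta$ at each step.

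> Set $w_0=l$ and $\mu_0=6\chi^2T\omega/\tau$, and start from the state $(0,\mu_0^2H(0)^{-1})$.
>
> For $t=0,1,\dots$
>
> - Let $\tilde x_t\in\Omega$ be the vector $x$ of the current state.
> - Set $w_{t+1}=R(2\tilde x_t-w_t)$ and $\mu_{t+1}=\theta\mu_t$.
> - Compute an accepted state for $(w_{t+1},\mu_{t+1})$ by Algorithm 4.1.

Algorithm 5.1: The major iteration.

**Lemma 5.1** *The initial state is accepted, $\|w_1-w_0\|_M\le\mu_0$, and $\|w_0-w^*\|_M\le\mu_0$.*

**Proof.** At the initial state $\|G\|\le\|\tilde x_0-l\|\le\omega$ and $\|U\|\le\sqrt\chi\,\mu_0$. Since $J_i\sigma_i\le u_i-l_i$,

$$\|U^T(H(J)-H(0))U\|_F\le\sum_iJ_i\sigma_i^2\le\omega\|\sigma\|\le\omega\sqrt{\chi r}\,\mu_0.$$

Hence, the residual is at most $2\omega\sqrt{\chi r}/\mu_0\le\tau$.

The vector $\tilde a_0=2\tilde x_0-l$ satisfies $\|\tilde a_0-l\|\le2\omega$ and $\|\nabla q(\tilde a_0)\|\le2\|A\|\omega$. Moreover, $\|x^*-l\|\le\omega$, $\|s^*\|\le\|A\|\omega$, and $\|A\|\le\chi\sqrt\kappa$. The definitions of $R$ and $w^*$ now show that both norms in the lemma are at most $6\chi^{3/2}\sqrt\kappa\,\omega\le\mu_0$. ■

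By Theorem 4.4, all later states are also accepted. Let $x_t$ and $a_t$ belong to the exact center for $(w_t,\mu_t)$, and let $D_t$ be the dissipation between centers $t$ and $t+1$. The next result shows that $D_t/\mu_t^2$ is bounded on average.

**Lemma 5.2** *For all $t\ge0$,*

$$\|w_{t+1}-w_t\|_M^2\le T\mu_t^2,\qquad \sum_{j<t}\frac{D_j}{\mu_j^2}\le\frac{t+1}3,\qquad \|w_t-w^*\|_M^2\le T^3\mu_t^2.$$

**Proof.** By (4.6), the vector $2\tilde x_t-w_t$ is within $\mu_t/(2T)$ of $a_t$ in the $M$-norm. Set $g_t=\|w_{t+1}-w_t\|_M/\mu_t$. The contraction property (2.4) gives

$$g_{t+1}\le\theta\,\frac{\|a_{t+1}-a_t\|_M}{\mu_t}+\frac1T.$$

Identity (2.3) and $4r\le T^2$ show that

$$\frac{\|a_{t+1}-a_t\|_M^2}{\mu_t^2}=g_t^2-\frac{4D_t}{\mu_t^2}+\frac{4r}{T^2}\le g_t^2-\frac{4D_t}{\mu_t^2}+1.$$

Since $\theta+1/T=1$, convexity of the square yields

$$g_{t+1}^2\le\theta g_t^2-4\theta\frac{D_t}{\mu_t^2}+1. \tag{5.1}$$

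We have $g_0\le1$ and $D_t\ge0$, so induction gives $g_t^2\le T$. Summing (5.1) and using $4\theta\ge3$ gives the second estimate.

Now set $f_t=\|w_t-w^*\|_M/\mu_t$. By (2.3) and (3.3), $\|a_t-a^*\|_M^2\le(f_t^2+4r)\mu_t^2$. The same argument gives

$$f_{t+1}^2\le\theta(f_t^2+4r)+\frac1T\le\theta f_t^2+T^2.$$

Since $f_0\le1$, induction gives $f_t^2\le T^3$. ■

**Theorem 5.3** *Let $A$ be symmetric and positive definite, and let $\Omega$ be a bounded box. Assume that $M$ is symmetric with eigenvalues in $[1/\chi,\chi]$, that $M-I$ has rank $r$ and is given by its eigenpairs, and that the ratio of the extreme eigenvalues of $M^{-1}A$ is at most $\kappa$. For each $\varepsilon\in(0,1)$, Algorithm 5.1 produces $\tilde x_t\in\Omega$ with $\|\tilde x_t-x^*\|\le\varepsilon\omega$ after*

$$t=O\Big((\sqrt\kappa+\sqrt r)\big(L+\log(1/\varepsilon)\big)\Big)$$

*major iterations and a total of $O(L^9t)$ predictor and corrector steps.*

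**Proof.** By (2.2), (3.3), and Lemma 5.2, $\|x_t-x^*\|_M^2\le(T^3+2r)\mu_t^2$. Together with (4.6), this gives

$$\|\tilde x_t-x^*\|\le C\sqrt\chi\,T^{3/2}\theta^t\mu_0.$$

Since $\log(\mu_0/\omega)\le CL$, the bound on $t$ follows.

Lemma 5.2 also shows that the difficulty of major iteration $j$ satisfies $\Theta_j/\mu_j^2\le D_j/\mu_j^2+2$, and that these ratios add up to $O(t)$. Theorem 4.4 completes the proof. ■

The step $w_{t+1}-w_t$ is only known to have length at most $\sqrt T\mu_t$, while the corrector has a range of less than $\mu_t$. A warm start analysis based on the length of the step would therefore lose a power of $T$. Theorem 4.3 avoids this loss by charging the nonlinear part of the step to $D_t$.

Theorem 5.3 also bounds the work needed to find the exact solution. The following argument is the quadratic case of the observation, due to Lin and Moré [10], that degenerate constraints do not have to be classified.

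**Theorem 5.4** *Let $\pi$ be the smallest nonzero number among $x_i^*-l_i$, $u_i-x_i^*$, and $|\partial_iq(x^*)|/\|A\|$. If $\|x-x^*\|<\pi$, then $x^*$ minimizes $q$ on the affine hull of the smallest face of $\Omega$ that contains*

$$x^C=P\big(x-\nabla q(x)/\|A\|\big).$$

**Proof.** The mapping $x\mapsto x-\nabla q(x)/\|A\|$ is nonexpansive. Hence, every bound with a nonzero multiplier at $x^*$ is active at $x^C$. Moreover, $\|x^C-x^*\|<\pi$, so every bound that is active at $x^C$ is active at $x^*$. Thus $x^*$ lies in the affine hull, and $\nabla q(x^*)$ vanishes in the free variables. ■

## 6 Spectral Bounds

We now choose $M$ from the spectrum of $A$. Recall that $k(A)$ is the least integer $k\ge1$ such that some interval $[\alpha,k^2\alpha]$ contains all but at most $k^2$ eigenvalues of $A$.

**Theorem 6.1** *Given an eigendecomposition of the positive definite matrix $A$, a point $x\in\Omega$ with $\|x-x^*\|\le\varepsilon\omega$ can be computed in*

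$$O\Big(k(A)\,L_A^9\,\big(L_A+\log(1/\varepsilon)\big)\Big),\qquad L_A=\log(4n\operatorname{cond}(A)),$$

*iterations. Moreover, $k(A)$ is at most the ceiling of each of the numbers*

$$\sqrt n,\qquad \sqrt{\operatorname{cond}(A)},\qquad \Big(\frac{\operatorname{tr}A}{\lambda_{\min}}\Big)^{1/4},\qquad \big(\lambda_{\max}\operatorname{tr}A^{-1}\big)^{1/4},\qquad \big(4\operatorname{tr}A\,\operatorname{tr}A^{-1}\big)^{1/6}.$$

**Proof.** Let $k=k(A)$. We may assume that $\alpha$ is an eigenvalue of $A$. Let $M$ agree with $A/\alpha$ on the eigenvectors whose eigenvalues lie outside $[\alpha,k^2\alpha]$, and with $I$ on the other eigenvectors. Then $r\le k^2$, and we can take $\kappa=k^2$ and $\chi=\operatorname{cond}(A)$ in Theorem 5.3.

The first two bounds on $k(A)$ are immediate. At most $\operatorname{tr}A/(k^2\lambda_{\min})$ eigenvalues exceed $k^2\lambda_{\min}$, which gives the third bound. The fourth follows because $k(A^{-1})=k(A)$. For the fifth, let $\beta^2=\operatorname{tr}A/\operatorname{tr}A^{-1}$. At most $2(\operatorname{tr}A\,\operatorname{tr}A^{-1})^{1/2}/k$ eigenvalues lie outside $[\beta/k,k\beta]$. ■

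Suppose that, after scaling, the $j$th eigenvalue is within a constant factor of $j^\beta$ for all $j$, or of $j^{-\beta}$ for all $j$, where $\beta>0$ is fixed. Removing the first $r$ eigenvalues leaves $\kappa=O((n/r)^\beta)$, and hence

$$k(A)=O\big(n^{\beta/(2\beta+2)}\big).$$

Table 6.1 gives three examples on uniform square or cubic grids. The entries hold for every matrix that is spectrally equivalent to the matrix listed, with arbitrary $b$, $l$, and $u$.

Table 6.1: Iteration bounds, without logarithmic factors.

| Hessian | $\beta$ | $\min\{\sqrt n,\sqrt{\operatorname{cond}(A)}\}$ | $k(A)$ |
|---|---|---|---|
| Laplacian in two dimensions | $1$ | $n^{1/2}$ | $n^{1/4}$ |
| Laplacian in three dimensions | $2/3$ | $n^{1/3}$ | $n^{1/5}$ |
| Squared Laplacian in two dimensions | $2$ | $n^{1/2}$ | $n^{1/3}$ |

Semidefinite problems can be treated by regularization. Let $d=\|u-l\|$. Adding $\varepsilon\|x-l\|^2/(2d^2)$ changes $q$ by at most $\varepsilon/2$ on $\Omega$. The new Hessian has no eigenvalues below $\alpha=\varepsilon/d^2$, and it has at most $\operatorname{tr}A/((k^2-1)\alpha)$ eigenvalues above $k^2\alpha$ for $k\ge2$. Thus an objective error of $\varepsilon$ is reached in order

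$$1+\big(d^2\operatorname{tr}A/\varepsilon\big)^{1/4}$$

iterations, apart from factors polylogarithmic in $n$, $\|A\|d^2/\varepsilon$, and $\|\nabla q(l)\|d/\varepsilon$. If $A$ has rank $r$, the same argument gives order $1+\sqrt r$ iterations.

Our last result explains why $k(A)$ is the natural spectral measure. It shows which problems can occur on a face when only the spectrum of $A$ is known.

**Theorem 6.2** *Let $k\ge1$ be an integer with $k<k(A)$, and set $m=\lfloor k^2/2\rfloor+1$. Every problem (1.1) with $m$ variables and condition number at most $k^2$ is, after scaling of the objective, equivalent to a problem (1.1) with $n$ variables whose Hessian has the same spectrum as $A$.*

**Proof.** Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$. Since $k<k(A)$, we have $n\ge k^2+2\ge2m$. We also have $\lambda_{n+1-m}>k^2\lambda_m$, because otherwise at most $2(m-1)\le k^2$ eigenvalues would lie outside $[\lambda_m,k^2\lambda_m]$.

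Scale the given Hessian so that its eigenvalues lie in $[\lambda_m,\lambda_{n+1-m}]$. Its $j$th eigenvalue is then the Rayleigh quotient of $A$ at a unit vector in the span of eigenvectors $j$ and $n+1-j$. These $m$ vectors are orthonormal and $A$-orthogonal. Hence, the given Hessian is the leading principal submatrix of a matrix that is orthogonally similar to $A$. Setting $l_i=u_i=0$ for $i>m$ completes the proof. ■

For the class of problems in Theorem 6.2, the interior-point bound and the accelerated gradient bound are both of order $k$. A bound that depends only on the spectrum, and is polynomially smaller than $k(A)$ along some sequence of spectra, would therefore improve both classical bounds on the corresponding classes. This is a reduction, and we do not prove an unconditional lower bound.
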